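# Single machine earliness-tardiness scheduling around a common due date: a dichotomy on processing times and lower bounds for formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of total weighted earliness and tardiness on one machine, with a common due date and arbitrary nonnegative unit penalties. If the processing times take at most two values, we solve the problem in strongly polynomial time by minimum cuts, for any due date. For any three fixed distinct positive integer values, such as 1, 2 and 3, we prove it strongly NP-hard, even with an unrestrictive due date. Unless P = NP, the same dichotomy governs separation over the earliness-tardiness polyhedron of the unrestrictive case. We also show that every stable set polytope is a projection of a face of such a polyhedron, with a number $n$ of tasks linear in the size of the graph and processing times polynomial in $n$. Known bounds for stable sets then give polyhedra whose linear and semidefinite extension complexities are $2^{\Theta(n)}$, and polyhedra whose polynomial size mixed integer formulations need $\Omega(n/\log^2 n)$ integer variables.

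**Keywords**: Just-in-time scheduling, computational complexity, minimum cut, extended formulations

## 1 Introduction

A set $J$ of $n$ tasks has to be run on one machine, without preemption and not before time 0. Task $j$ has a positive integer processing time $p_j$, and nonnegative rational unit penalties $\alpha_j$ for earliness and $\beta_j$ for tardiness. Given a due date $d\geqslant0$, a task completing at time $C_j$ has earliness $e_j=[d-C_j]^+$ and tardiness $t_j=[C_j-d]^+$. It is *early* if $C_j\leqslant d$, *on-time* if $C_j=d$, and *tardy* if $C_j>d$. The *common due date problem* is to minimize
$$\sum_{j\in J}(\alpha_je_j+\beta_jt_j).$$
We write $p(S)=\sum_{j\in S}p_j$, and call $d$ *unrestrictive* if $d\geqslant p(J)$.

The symmetric case $\alpha=\beta$ is well understood. With all penalties equal to 1, it is polynomial for an unrestrictive due date [13] and NP-hard for a general one [7, 10]. With task-dependent penalties, it is NP-hard even for an unrestrictive due date [8]. These reductions use exponentially large processing times, and dynamic programming solves the symmetric case in time polynomial in $n$ and $p(J)$ [8, 10].

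Less is known for asymmetric penalties. Equal processing times lead to assignment problems (see [14]). The reference benchmark [3] has processing times at most 20, and a time-indexed method solves its instances with up to 1000 tasks [21]. This leaves open whether short tasks, or few distinct processing times, make the problem easy.

A related question is polyhedral. For the criterion $\sum\omega_jC_j$, Queyranne [18] described the convex hull of the schedules by inequalities that can be separated in polynomial time. Falq, Fouilhoux and Kedad-Sidhoum [4] pointed out that non-regular criteria have no comparable theory, and began one in the natural variables $(e,t)$. Their two formulations for the unrestrictive case have constraints that do not involve the penalties, and both use $n$ binary variables. One would like to know for which processing times a tractable linear description exists, and whether the binary variables can be avoided.

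This article gives three results.

- With at most two distinct processing times, of any magnitude, the problem is solvable in strongly polynomial time for every due date (Theorem 5). The polyhedron of the unrestrictive case can then be separated in polynomial time (Corollary 6).
- With any three fixed distinct processing times, the problem is strongly NP-hard, even for an unrestrictive due date. The polyhedron then has no polynomial size extended formulation in general (Theorem 9).
- With processing times polynomial in $n$, linear and semidefinite formulations of the polyhedron can require size $2^{\Omega(n)}$, which is tight up to the constant in the exponent. Polynomial size mixed integer formulations can require $\Omega(n/\log^2n)$ integer variables (Corollary 11). The $n$ binary variables of the compact formulation of [4] are thus almost the fewest possible.

We know of no earlier polynomial algorithm for two processing times with arbitrary penalties, and of no earlier hardness result for a bounded number of processing times. The contribution of Theorem 9 lies in this restriction, and no priority is claimed for strong NP-hardness alone. The size bounds are transferred from bounds for stable set polytopes [1, 15, 19]; what is new there is the embedding.

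Section 2 gathers the basic tools. Section 3 treats two processing times. Section 4 turns suitable graphs into scheduling instances. This construction is applied to three processing times in Section 5, and to polynomially bounded ones in Section 6.

## 2 Penalties, polyhedra and formulations

### 2.1 Dominance properties

Following [4], a *block* is a feasible schedule with no idle time between tasks, and a *$d$-block* is a block with an on-time task. The *ratios* of task $j$ are $a_j=\alpha_j/p_j$ and $b_j=\beta_j/p_j$. A $d$-block is *V-shaped* if, moving away from $d$, the early tasks appear by nonincreasing $a_j$ and the tardy ones by nonincreasing $b_j$.

**Lemma 1** ([7, 8, 10]; see [4] for asymmetric penalties).

*(i) Some optimal schedule is a $d$-block or a block starting at time 0.*

*(ii) If $d$ is unrestrictive, some optimal schedule is a $d$-block.*

*(iii) Among the $d$-blocks with a given set of early tasks, the cheapest are exactly the V-shaped ones.*

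A V-shaped $d$-block with early set $E$ and tardy set $T$ has penalty
$$F(E)=\sum_{\{i,j\}\subseteq E}p_ip_j\min(a_i,a_j)+\sum_{\{i,j\}\subseteq T}p_ip_j\min(b_i,b_j)+\sum_{j\in T}p_j^2b_j,\tag{1}$$
where the pairs consist of distinct tasks. Let $P_E(r)=p(\{j\in E: a_j\geqslant r\})$ and $P_T(r)=p(\{j\in T:b_j\geqslant r\})$. Expanding the squares gives the following form of (1), familiar from convex relaxations of weighted completion times (*cf.* [20]):
$$F(E)=\frac12\int_0^\infty\big(P_E(r)^2+P_T(r)^2\big)\,dr-\frac12\sum_{j\in E}p_j^2a_j+\frac12\sum_{j\in T}p_j^2b_j.\tag{2}$$

### 2.2 The earliness-tardiness polyhedron

For an unrestrictive due date, we set
$$\Pi(p)=\operatorname{conv}\{(e,t)\text{ vectors of the }d\text{-blocks}\}+\big(\mathbb R_+^J\times\mathbb R_+^J\big).$$
This polyhedron depends only on $p$. By Lemma 1(ii), the minimum of $\sum(\alpha_je_j+\beta_jt_j)$ over $\Pi(p)$ is the optimal penalty.

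A *formulation* of a polyhedron $P$ consists of a linear system, in which some variables may be required to be integer, and an affine map. The convex hull of the image of the solution set must be $P$. The *size* is the number of inequalities. The *extension complexity* $\operatorname{xc}(P)$ is the least size of a formulation without integer variables. Its semidefinite version uses a linear matrix inequality, whose size is the order of the matrix.

We write $R\preccurlyeq P$ if $R$ is an affine image of a face of $P$. This relation is transitive. If $R\preccurlyeq P$, any formulation of $P$ yields one of $R$ with the same size and the same integer variables: add the equation of the face and compose the maps.

For a graph $G$, let $\operatorname{STAB}(G)$ be its stable set polytope and $\operatorname{st}(G)$ the largest size of a stable set. An *odd subdivision* of $G$ replaces each edge by a path with an odd number of edges. The next lemma is classical (*cf.* [17]).

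**Lemma 2.** ***If*** *$H$ is an odd subdivision of $G$ with $2q$ new vertices,* ***then*** *$\operatorname{st}(H)=\operatorname{st}(G)+q$ and $\operatorname{STAB}(G)\preccurlyeq\operatorname{STAB}(H)$.*

*Proof.* Consider a path with $2k\geqslant2$ inner vertices. A stable set can contain at most $k-1$ of them if it contains both ends, and at most $k$ otherwise. Both bounds are attainable. Hence every stable set of $G$ extends by $q$ new vertices. Conversely, take a stable set $S$ of $H$, and discard the new vertices and one end of each edge of $G$ contained in $S$. This loses at most $q$ vertices, which proves the equality. Finally, the stable sets with exactly $q$ new vertices span a face of $\operatorname{STAB}(H)$, and their traces on $G$ are exactly the stable sets of $G$. ∎

## 3 Two processing times

In this section every $p_j$ belongs to $\{\ell_1,\ell_2\}$, and $d$ is arbitrary.

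### 3.1 Dominance properties

A *frame* is a triple $(j_0,m_1,m_2)$, where the task $j_0$ is called the *pivot*. Let $J_k$ be the set of the other tasks with processing time $\ell_k$. We require the integers $m_k$ to satisfy $0\leqslant m_k\leqslant|J_k|$ and $m_1\ell_1+m_2\ell_2\leqslant d$. A block *respects* the frame if exactly $m_k$ tasks of $J_k$ precede the pivot for $k=1,2$, and the pivot completes at
$$c=\max\{d,\ m_1\ell_1+m_2\ell_2+p_{j_0}\}.$$
Any sequence with these counts can be placed in this way without starting before 0. Moreover, $\gamma_E=d-c+p_{j_0}$ and $\gamma_T=c-d$ are nonnegative.

**Lemma 3.** *Some optimal schedule respects a frame.*

*Proof.* Take a schedule given by Lemma 1(i). If it ends before $d$, delay it until its last task is on-time, which does not increase the penalty. Choose as pivot the first task completing at or after $d$. It starts no later than $d$. Either it is on-time or the block starts at 0, so it completes at $c$. ∎

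There are $O(n^3)$ frames. We fix one of them.

### 3.2 A minimum cut formulation

• *Describing a schedule by its sorted ratios*

Let $E$ and $T$ be the sets of tasks before and after the pivot. We also use these letters as names for the two sides. The best block with these sets has penalty $\beta_{j_0}\gamma_T+\gamma_E\,\alpha(E)+\gamma_T\,\beta(T)$ plus the right-hand side of (1).

Set $m_{E,k}=m_k$ and $m_{T,k}=|J_k|-m_k$. A *slot* is a triple $(\sigma,k,r)$ with $\sigma\in\{E,T\}$, $k\in\{1,2\}$ and $1\leqslant r\leqslant m_{\sigma,k}$. Let $v_{E,k,r}$ be the $r$-th largest ratio $a_j$ in $E\cap J_k$, and $v_{T,k,r}$ the $r$-th largest ratio $b_j$ in $T\cap J_k$. The penalty then equals
$$\Phi(v)=\beta_{j_0}\gamma_T+\sum_{\sigma,k,r}\kappa_{\sigma,k,r}\,v_{\sigma,k,r}+\ell_1\ell_2\sum_\sigma\sum_{r,r'}\min(v_{\sigma,1,r},v_{\sigma,2,r'}),$$
where $\kappa_{E,k,r}=\ell_k(\gamma_E+(r-1)\ell_k)$ and $\kappa_{T,k,r}=\ell_k(\gamma_T+r\ell_k)$. The function $\Phi$ is nondecreasing in each coordinate.

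• *Replacing ratios by upper bounds*

Let $0=\omega_0<\omega_1<\dots<\omega_h$ list 0 and all the ratios. A *profile* $v$ gives each slot one of these values, in a way that is nonincreasing in $r$. Slot $(E,k,r)$ *accepts* $j\in J_k$ if $a_j\leqslant v_{E,k,r}$, and slot $(T,k,r)$ accepts it if $b_j\leqslant v_{T,k,r}$. A profile is a *cover* if the tasks of $J_1\cup J_2$ can be matched to distinct slots accepting them.

The sorted ratios of any partition form a cover. Conversely, the matching of a cover $v$ fills all slots, so it defines a partition with the counts of the frame. The sorted ratios of this partition are at most $v$ in each coordinate, so its penalty is at most $\Phi(v)$. It therefore suffices to minimize $\Phi$ over the covers.

• *Threshold variables*

We encode a profile by binary variables $z_{\sigma,k,r,i}$, equal to 1 exactly when $v_{\sigma,k,r}\geqslant\omega_i$. We add a fictitious index $r=m_{\sigma,k}+1$, for which $z_{\sigma,k,r,i}=0$ for all $i\geqslant0$. Profiles correspond to the binary vectors that satisfy, for every slot,
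$$z_{\sigma,k,r,0}=1,\qquad z_{\sigma,k,r,i+1}\leqslant z_{\sigma,k,r,i},\qquad z_{\sigma,k,r+1,i}\leqslant z_{\sigma,k,r,i}.\tag{3}$$
The covering condition can be written with two variables per inequality.

**Lemma 4.** *A profile is a cover if and only if, for all $k,i,i'$, all $r\leqslant m_{E,k}+1$ and all $r'\leqslant m_{T,k}+1$,*
$$z_{E,k,r,i}+z_{T,k,r',i'}\geqslant1\quad\text{whenever}\quad\big|\{j\in J_k:a_j\geqslant\omega_i,\ b_j\geqslant\omega_{i'}\}\big|\geqslant r+r'-1.\tag{4}$$

*Proof.* Suppose both variables in (4) vanish. The tasks counted there can only be accepted by the first $r-1$ early slots and the first $r'-1$ tardy slots of their class. Hence (4) is necessary.

Conversely, assume (4), and let $S\subseteq J_k$ be nonempty. Set $\omega_i=\min_{j\in S}a_j$ and $\omega_{i'}=\min_{j\in S}b_j$. Let $r$ and $r'$ be the least indices with $z_{E,k,r,i}=0$ and $z_{T,k,r',i'}=0$. Exactly $r+r'-2$ slots accept some task of $S$. Since $S$ is contained in the set counted in (4), we have $|S|\leqslant r+r'-2$. Hall's theorem provides the matching. ∎

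### 3.3 Solving the formulation

The remaining step uses standard devices: threshold encodings [12], complementation of variables [9], and the reduction of quadratic functions to cuts [16]. They apply because the four families $(\sigma,k)$ interact along a cycle of even length.

**Theorem 5.** ***If*** *the processing times take at most two values,* ***then*** *the common due date problem, with any due date, reduces to $O(n^3)$ minimum cut problems in networks with $O(n^2)$ nodes. It is solvable in strongly polynomial time.*

*Proof.* For two slots with values $v,v'$ and threshold variables $z_i,z'_i$, we have
$$v=\sum_{i\geqslant1}(\omega_i-\omega_{i-1})z_i,\qquad\min(v,v')=\sum_{i\geqslant1}(\omega_i-\omega_{i-1})z_iz'_i.$$
Thus $\Phi$ is a constant plus a nonnegative combination of variables and of products $z_{\sigma,1,r,i}\,z_{\sigma,2,r',i}$.

Set $Z=z$ in the families $(E,1)$ and $(T,2)$, and $Z=1-z$ in the families $(E,2)$ and $(T,1)$. Each product, and each inequality (4), involves exactly one complemented variable. Hence each product becomes $Z_u(1-Z_{u'})$, and each inequality (4) becomes $Z_u\leqslant Z_{u'}$. The inequalities in (3) keep the latter form, since they stay within one family.

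Create one node per variable, a source representing the constant 1, and a sink representing the constant 0. Identify each fixed variable with the source or the sink. Linear terms then also have the form $Z_u(1-Z_{u'})$. For a term $wZ_u(1-Z_{u'})$, add an arc $(u,u')$ of capacity $w$. For a constraint $Z_u\leqslant Z_{u'}$, add an arc $(u,u')$ of infinite capacity.

By Lemma 4, the finite cuts with source side $\{u:Z_u=1\}$ correspond to the covers, and their capacity is $\Phi$ minus a constant. A minimum cut and a bipartite matching give a best schedule for the frame. Lemma 3 concludes the proof. ∎

The algorithm tolerates $q$ tasks with other processing times, at the price of a factor $2^q$. The frame then also specifies their sides, and counts the early ones in the load preceding the pivot. They add to $\Phi$ a constant and terms $p_j\ell_k\min(v_{E,k,r},a_j)$ or $p_j\ell_k\min(v_{T,k,r},b_j)$. These terms are nondecreasing in $v$ and linear in $z$.

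**Corollary 6.** ***If*** *$p$ takes at most two values,* ***then*** *separation over $\Pi(p)$ is solvable in polynomial time.*

*Proof.* The vertices of $\Pi(p)$ have integer coordinates at most $p(J)$, and its extreme rays are the unit vectors. A linear function with a negative coefficient is unbounded below along such a ray. Any other linear function is minimized by Theorem 5 with $d=p(J)$, where every frame gives $d$-blocks. For rational polyhedra whose vertices and rays have polynomial encoding length, optimization and separation are polynomially equivalent [6, Theorem 6.4.9]. ∎

## 4 From graphs to scheduling instances

We now represent a vertex of a graph by two tasks with equal processing times and close ratios. The squares in (2) will force exactly one of the two to be early. The remaining choice encodes whether the vertex is selected.

### 4.1 Layouts and placements

A *layout of size $N$* has a set of *early sites*, a disjoint set of *tardy sites*, and a set $V$ of at most $N$ *links*. Each link $i$ has

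- an early site $s_i$ and a tardy site $s'_i$;
- an integer *length* $\lambda_i\in[1,N]$;
- a *window* $[w_i^-,w_i^+]\subseteq[0,N]$, where $w_i^-$ is even, $w_i^+$ is odd and $w_i^-<w_i^+$.

By parity, two windows either overlap on a length at least 1 or are at distance at least 1. The *conflict graph* has vertex set $V$. Two links are adjacent in it if they share a site and their windows overlap.

The layout is *rigid* if $\eta=0$ is the only vector of $\{-1,0,1\}^V$ such that
$$\sum_{i\text{ at }s}\lambda_i\eta_i=0\quad\text{for every site }s.\tag{5}$$
If a site carries one link, or two links of different lengths, then (5) forces $\eta$ to vanish on them.

Let $K\geqslant N^6$ be an integer, and set
$$M=K^2,\qquad\rho(\lambda)=\frac{1-\lambda/(2M)}{1+\lambda/(4M)}.$$
A *placement* consists of such a $K$, a rational $\varepsilon\in[K^{-5},K^{-3}]$ and a rational $\pi(s)$ for each site, such that

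- **(P1)** $|\pi(s)-1|\leqslant N^2/M$ for every site $s$;
- **(P2)** $|\pi(s)-\pi(\tilde s)|\geqslant K\varepsilon/16$ for distinct sites $s,\tilde s$ that are both early or both tardy;
- **(P3)** $|\pi(s'_i)-\rho(\lambda_i)\pi(s_i)|\leqslant\varepsilon/10$ for every link $i$.

In the rest of this section, we fix a rigid layout and a placement. We assume that $N$ exceeds a suitable absolute constant, and asymptotic notation refers to $N\to\infty$. We set $\Lambda=\sum_{i\in V}\lambda_i\leqslant N^2$.

### 4.2 The instance associated with a layout

• *Tasks*

Each link $i$ gives two tasks $i^-$ and $i^+$ with processing time $\lambda_i$. We add two sets of tasks, the *early ballast* and the *tardy ballast*, of total processing times $M-\Lambda$ and $2M-\Lambda$. These totals may be split into positive integers in any way. We set $d=p(J)=3M$.

The ratios $(a_j,b_j)$ are $(10M^2,1)$ in the tardy ballast. They are $(1,10M^2)$ in the early ballast, except for one task $j_0$ of the early ballast, which has $(10M^2,10M^2)$.

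• *A change of coordinates*

The ratios of a link task $j$ are defined through two coordinates $x_j$ and $y_j$. We first set
$$x_{i^-}=\pi(s_i)+\varepsilon w_i^-,\qquad y_{i^+}=\pi(s'_i)+\varepsilon w_i^+.$$
These values determine the functions
$$h_E(x)=M-\sum_{i:\,x_{i^-}<x}\lambda_i,\qquad h_T(y)=2M-\sum_{i:\,y_{i^+}<y}\lambda_i,$$
$$A(x)=\int_0^x\frac{du}{h_E(u)},\qquad B(y)=\int_0^y\frac{du}{h_T(u)}.$$
Both $A$ and $B$ are piecewise linear, with slopes in $[\frac1{2M},\frac2M]$. Let
$$\Delta_\lambda(x,y)=x-y-\frac\lambda2\big(A(x)+B(y)\big).$$

• *The remaining coordinates*

We choose a parameter $\mu\in\{0,\frac{\varepsilon}{8M}\}$, and define $y_{i^-}$ and then $x_{i^+}$ by
$$\Delta_{\lambda_i}(x_{i^-},y_{i^-})=0,\qquad x_{i^+}=x_{i^-}+y_{i^+}-y_{i^-}-\mu/\lambda_i.\tag{6}$$
This is not circular, since $A$ and $B$ do not depend on these two coordinates. Finally, each link task $j$ receives the ratios $a_j=A(x_j)$ and $b_j=B(y_j)$.

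The next lemma shows that (6) places the tasks close to the ends of their windows.

**Lemma 7.** *System (6) has a unique solution. For each link $i$ and each sign,*
$$|x_{i^\pm}-\pi(s_i)-\varepsilon w_i^\pm|\leqslant\varepsilon/8\quad\text{and}\quad|y_{i^\pm}-\pi(s'_i)-\varepsilon w_i^\pm|\leqslant\varepsilon/8.$$

*Proof.* By (P1), every number $\pi(s)+\varepsilon w$ with $0\leqslant w\leqslant N$ lies in $I=[1-2N^2/M,\ 1+2N^2/M]$. To the left of $I$, we have $h_E=M$ and $h_T=2M$. On $I$, their reciprocals exceed $1/M$ and $1/(2M)$ by at most $2N^2/M^2$. So for $x,y\in I$, both $A(x)-x/M$ and $B(y)-y/(2M)$ lie in $[0,8N^4/M^3]$. As $M^{-3}\leqslant\varepsilon/K$, we obtain for $\lambda\leqslant N$
$$\Big|\Delta_\lambda(x,y)-\Big(1+\frac\lambda{4M}\Big)\big(\rho(\lambda)x-y\big)\Big|\leqslant\frac{8N^5\varepsilon}{K}=o(\varepsilon).$$

Let $\hat y=\pi(s'_i)+\varepsilon w_i^-$. By (P3),
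$$|\rho(\lambda_i)x_{i^-}-\hat y|\leqslant\varepsilon/10+(1-\rho(\lambda_i))\,\varepsilon N=\varepsilon/10+o(\varepsilon).$$
Hence $|\Delta_{\lambda_i}(x_{i^-},\hat y)|\leqslant\varepsilon/9$. The function $\Delta_{\lambda_i}(x_{i^-},\cdot)$ is continuous, with slopes at most $-1$. It therefore has a unique zero $y_{i^-}$, within $\varepsilon/9$ of $\hat y$. By (6), $x_{i^+}$ is then within $\varepsilon/9+\mu\leqslant\varepsilon/8$ of $\pi(s_i)+\varepsilon w_i^+$. ∎

In particular, the ratios of the link tasks lie in $(0,1)$, and the intervals
$$X_i=(a_{i^-},a_{i^+}],\qquad Y_i=(b_{i^-},b_{i^+}]$$
are nonempty, with lengths $O(N\varepsilon/M)$.

### 4.3 Validity of the construction

**Theorem 8.** ***Let*** *$H$ be the conflict graph of a rigid layout of sufficiently large size that has a placement, and let $p$ be the processing times built above.*

*(i) $\operatorname{STAB}(H)\preccurlyeq\Pi(p)$.*

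*(ii) Given also an integer $k$, one can compute in polynomial time a threshold and integer penalties bounded by a polynomial in $K$, such that the optimal penalty is at most the threshold if and only if $\operatorname{st}(H)\geqslant k$.*

*Proof.* By Lemma 1(ii), we only consider $d$-blocks. For $S\subseteq V$, let $E_S$ consist of the early ballast, the tasks $i^+$ for $i\in S$, and the tasks $i^-$ for $i\notin S$. Let $F_0=F(E_\emptyset)$.

**Claim 1.** *In every optimal $d$-block, the early ballast is early and the tardy ballast is tardy.*

In a V-shaped $d$-block with early set $E_\emptyset$, task $j_0$ is on-time. Every other task $j$ pays at most $p_j$ per time unit, so $F_0\leqslant9M^2$. In any $d$-block, earliness and tardiness are integers. The penalty is thus at least $10M^2$ if $j_0$ is not on-time. The same holds if $j_0$ is on-time and another ballast task is on the wrong side. This proves the claim.

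Now let $E$ be any early set that agrees with Claim 1. For a link task $j$, set $\zeta_j=\mathbb 1_{j\in E}-\mathbb 1_{j\in E_\emptyset}$, and let
$$U(r)=\sum_{j:\,a_j\geqslant r}p_j\zeta_j,\qquad W(r)=\sum_{j:\,b_j\geqslant r}p_j\zeta_j.$$
If $P_E^0$ and $P_T^0$ denote the functions in (2) for $E_\emptyset$, then $P_E=P_E^0+U$ and $P_T=P^0_T-W$. For ratios at most 1, we have $P_E^0(A(x))=h_E(x)$ and $P_T^0(B(y))=h_T(y)$. A change of variables gives
$$\int_0^{a_j}P_E^0(r)\,dr=x_j,\qquad\int_0^{b_j}P_T^0(r)\,dr=y_j.$$
Expanding (2), we get
$$F(E)-F_0=\sum_j\theta_j\zeta_j+\frac12\int_0^\infty\big(U(r)^2+W(r)^2\big)\,dr,\quad\text{where }\theta_j=p_j\Delta_{p_j}(x_j,y_j).\tag{7}$$
By (6),
$$\theta_{i^-}=0,\qquad\theta_{i^+}=-\mu-\tfrac12\lambda_i^2\big(|X_i|+|Y_i|\big).\tag{8}$$

**Claim 2.** *If $E$ is not of the form $E_S$, then $F(E)>F_0$.*

Let $\eta_i=\zeta_{i^-}+\zeta_{i^+}$, which is the number of early tasks of link $i$ minus one. By assumption $\eta\ne0$, so by rigidity (5) fails at some site $s$. Suppose that $s$ is an early site. The other case is identical, with $W$, $B$ and $y$.

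By Lemma 7, the tasks at $s$ have $x$-coordinates in $[\pi(s)-\varepsilon,\ \pi(s)+(N+1)\varepsilon]$. By (P2), no other link task has its $x$-coordinate within $K\varepsilon/20$ of this interval. The integer $U(A(x))$ is therefore constant over a length $K\varepsilon/20$ on each side of the interval. The two constants differ by $\sum_{i\text{ at }s}\lambda_i\eta_i\neq0$, so one of them is nonzero.

Since the slopes of $A$ are at least $1/(2M)$, the last term of (7) is at least $K\varepsilon/(80M)$. By (8), the first term is $O(N^4\varepsilon/M)$ in absolute value. The claim follows from $K\geqslant N^6$.

**Claim 3.** *There are numbers $c_{ii'}$, equal to 0 if $i$ and $i'$ are not adjacent in $H$ and larger than $\mu$ if they are, such that for all $S\subseteq V$*
$$F(E_S)=F_0-\mu|S|+\sum_{\{i,i'\}\subseteq S}c_{ii'}.$$

For $E=E_S$, we have $U=\sum_{i\in S}\lambda_i\mathbb 1_{X_i}$ and $W=\sum_{i\in S}\lambda_i\mathbb 1_{Y_i}$. By (7) and (8), the identity holds with
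$$c_{ii'}=\lambda_i\lambda_{i'}\big(|X_i\cap X_{i'}|+|Y_i\cap Y_{i'}|\big).$$
If $i$ and $i'$ are not adjacent, Lemma 7 and (P2) show that $X_i$ and $X_{i'}$ are at positive distance, as are $Y_i$ and $Y_{i'}$. If they are adjacent, their intervals at a common site overlap on a length at least $3\varepsilon/4$ in the coordinate $x$ or $y$. Then $c_{ii'}\geqslant3\varepsilon/(8M)>\mu$, which proves the claim.

If $S$ contains an edge of $H$, removing one end of this edge strictly decreases $F(E_S)$. So the three claims show that the optimal penalty is
$$F_0-\mu\operatorname{st}(H).\tag{9}$$

*Proof of (i).* Take $\mu=0$. All unit penalties are positive, so the optimal face of $\Pi(p)$ is the convex hull of the optimal $d$-blocks. These are exactly the V-shaped $d$-blocks with early set $E_S$, where $S$ is stable. Consider one of them.

If $i\notin S$, then $i^+$ is tardy and $e_{i^+}=0$. Let now $i\in S$, and let $i'\ne i$ be another link. By Lemma 7, (P2) and parity, $x_{i'^-}\neq x_{i^+}$. If $i'\in S$, then $x_{i'^-}$ and $x_{i'^+}$ lie strictly on the same side of $x_{i^+}$, because $i$ and $i'$ are not adjacent. So in all cases, the early task of $i'$ runs between $i^+$ and $d$ exactly when $x_{i'^-}>x_{i^+}$. The whole early ballast also runs there. Hence $e_{i^+}=h_E(x_{i^+})$, a positive number independent of $S$.

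The linear map $(e,t)\mapsto\big(e_{i^+}/h_E(x_{i^+})\big)_{i\in V}$ therefore sends the optimal face onto $\operatorname{STAB}(H)$.

*Proof of (ii).* Take $\mu=\varepsilon/(8M)$. The functions $A$ and $B$ have at most $N$ rational breakpoints, so the penalties and $F_0$ are rationals computable in polynomial time. Multiply the unit penalties by $Q=\lceil10M^2/\mu\rceil$ and round them up. The resulting integers are bounded by a polynomial in $K$.

Rounding adds at most $n\,p(J)\leqslant9M^2<Q\mu$ to the penalty of any $d$-block. By (9), the new optimum is at most $QF_0-Q\mu k+9M^2$ if and only if $\operatorname{st}(H)\geqslant k$. ∎

## 5 Three processing times

We fix three distinct positive integers $\ell_1,\ell_2,\ell_3$. Constants in this section may depend on them. Let $G$ be a planar graph with $\nu$ vertices and maximum degree at most 3.

### 5.1 A layout with three lengths

• *Drawing the graph*

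One can draw $G$ in polynomial time on a grid of side $O(\nu)$, with vertices at distinct grid points and edges along internally disjoint grid paths [22]. Multiply all coordinates by 10. In each edge, choose one former unit segment, and give it a detour as follows, up to translation.

- The segment from $(0,0)$ to $(10,0)$ is rerouted through $(4,0)$, $(4,-2)$, $(6,-2)$, $(6,0)$. The point $(4,-2)$ is *marked*.
- The segment from $(0,0)$ to $(0,10)$ is rerouted through $(0,4)$, $(-2,4)$, $(-2,6)$, $(0,6)$. The point $(-2,4)$ is *marked*.

The paths remain internally disjoint, and each contains exactly one marked point. The path leaves a marked point to the north and to the east, and the next point to the east meets no vertical segment. We translate the drawing so that its coordinates are nonnegative.

• *Sites and links*

Each grid point $g$ of the drawing has an early site $s(g)$ and a tardy site $s'(g)$. The links are the following.

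| Object of the drawing | Length | Early site | Tardy site | Window |
|---|---|---|---|---|
| unmarked point $g$ | $\ell_1$ | $s(g)$ | $s'(g)$ | $[0,3]$ |
| segment from $g$ to $g+(1,0)$ | $\ell_2$ | $s(g)$ | $s'(g+(1,0))$ | $[0,3]$ if $g$ is marked, $[0,1]$ otherwise |
| segment from $g$ to $g+(0,1)$ | $\ell_3$ | $s(g)$ | $s'(g+(0,1))$ | $[2,3]$ |

An unmarked point conflicts with exactly its incident segments. Two segments conflict exactly when they meet at a marked point. An edge of $G$ drawn with $q$ unit segments thus becomes a path with $2q-1$ edges. The conflict graph $H$ is therefore an odd subdivision of $G$.

• *Rigidity*

Let $\eta$ satisfy (5). A point has at most three incident segments, shared between its two sites. So for an unmarked point, one of the two sites carries the point link and at most one segment. It follows that $\eta$ vanishes on all point links. Each site then has at most two remaining links, of lengths $\ell_2$ and $\ell_3$. Hence $\eta=0$.

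• *Placement*

Choose a large enough $N=O(\nu^2)$ that bounds the number of links, the coordinates and the three lengths. Let $K$ be a multiple of $\ell_1+\ell_2+\ell_3$ in $[N^6,2N^6]$, and let $\varepsilon=K^{-5}$. With $\rho_k=\rho(\ell_k)$, we set
$$\pi(s(u,v))=\Big(\frac{\rho_2}{\rho_1}\Big)^u\Big(\frac{\rho_3}{\rho_1}\Big)^v,\qquad\pi(s'(u,v))=\rho_1\,\pi(s(u,v)).$$
Condition (P3) holds with error zero. The other conditions rest on the expansion
$$\ln\rho(\lambda)=-\frac{3\lambda}{4M}-\frac{3\lambda^2}{32M^2}+O\Big(\frac{\lambda^3}{M^3}\Big).\tag{10}$$
It gives $\pi=1+O(N/M)$ at every site, hence (P1).

For (P2), consider two sites of the same kind whose grid points differ by $(u,v)\neq(0,0)$. The logarithms of their positions differ by
$$-\frac{3D_1}{4M}-\frac{3D_2}{32M^2}+O\Big(\frac N{M^3}\Big),\qquad\text{where }D_q=u(\ell_2^q-\ell_1^q)+v(\ell_3^q-\ell_1^q).$$
The linear map $(u,v)\mapsto(D_1,D_2)$ has determinant $(\ell_2-\ell_1)(\ell_3-\ell_1)(\ell_3-\ell_2)\ne0$. So the integers $D_1$ and $D_2$, which are $O(N)$, are not both zero.

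If $D_1\neq0$, the difference is at least $(3/4-o(1))/M$ in absolute value. If $D_1=0$, it is at least $(3/32-o(1))/M^2$. All positions are $1+o(1)$, so the two positions differ by at least $1/(16M^2)=K\varepsilon/16$. This proves (P2). It is the second-order term of (10) that keeps a two-dimensional grid separated on one axis.

• *Ballast*

Write $M=R(\ell_1+\ell_2+\ell_3)$, where $R$ is an integer larger than $N$. Let $n_k$ be the number of links of length $\ell_k$. For each $k$, we put $R-n_k$ tasks with processing time $\ell_k$ in the early ballast, and $2R-n_k$ in the tardy ballast. The totals are $M-\Lambda$ and $2M-\Lambda$, as required. The instance has $n\leqslant3M=\nu^{O(1)}$ tasks.

### 5.2 Hardness

**Theorem 9.** ***Let*** *$\ell_1,\ell_2,\ell_3$ be any fixed distinct positive integers, and restrict the processing times to these values.*

*(i) The common due date problem is strongly NP-hard, even for $d=p(J)$.*

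*(ii) Separation over $\Pi(p)$ is not solvable in polynomial time unless P = NP.*

*(iii) For some $c>0$ and infinitely many $n$, there is such a vector $p$ with $\operatorname{xc}(\Pi(p))\geqslant2^{n^c}$.*

*Proof.* The stable set problem is NP-hard in planar graphs of maximum degree 3 [5]. The above layout, placement and ballast are computed in polynomial time, since each position has $O(N\log M)$ bits. Lemma 2 and Theorem 8(ii) then give a polynomial reduction in which all numbers are polynomial in $\nu$. This proves (i). Item (ii) follows from the equivalence between separation and optimization used in Corollary 6.

There are arbitrarily large cubic planar graphs with $\operatorname{xc}(\operatorname{STAB}(G))\geqslant2^{\Omega(\nu^{1/4})}$ [1, Section 3.4]. By Lemma 2 and Theorem 8(i), $\operatorname{STAB}(G)\preccurlyeq\Pi(p)$. Item (iii) follows from $\nu\leqslant n\leqslant\nu^{O(1)}$. ∎

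## 6 Polynomially bounded processing times

With more processing times available, planarity is no longer needed, and a linear number of tasks suffices.

**Theorem 10.** *For every graph $G$ with $\nu$ vertices and $m$ edges, there is a vector $p$ of $n=2\nu+4m+2$ processing times, bounded by a fixed polynomial in $n$, such that $\operatorname{STAB}(G)\preccurlyeq\Pi(p)$.*

*Proof.* Number the vertices from 1 to $\nu$ and the edges from 1 to $m$. The early sites are the integers $1,\dots,\nu$, and the tardy sites are $\nu+1,\dots,2\nu+m$. There are two kinds of links.

- Vertex $v$ gives a link with sites $v$ and $\nu+v$, and window $[0,2m+1]$.
- Each end $v$ of edge $k$ gives a link with sites $v$ and $2\nu+k$, and window $[2k-2,2k-1]$.

Every link has length $\lambda_i=s'_i-s_i$. The conflict graph is obtained from $G$ by replacing each edge by a path with three edges. Each tardy site carries one link, or two links of different lengths, so the layout is rigid.

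Take $N\geqslant2\nu+2m+1$ large enough, with $N=O(n)$. Set $K=N^6$, $\varepsilon=K^{-3}$ and $\pi(s)=1-3s/(4M)$. Condition (P1) is clear. Distinct sites are at least $3K\varepsilon/4$ apart, which gives (P2). Since $\rho(\lambda)=1-3\lambda/(4M)+O(\lambda^2/M^2)$, the error in (P3) is $O(N^2/M^2)=o(\varepsilon)$.

We use a single task for each ballast, and conclude by Lemma 2 and Theorem 8(i). ∎

We combine this embedding with two known results. Both concern infinite families of bounded-degree graphs with $\nu$ vertices.

- Pelleriti and Pokutta [15, Main Theorem 4] give such graphs whose stable set polytopes have linear and semidefinite extension complexities $2^{\Omega(\nu)}$.
- Schade, Sinha and Weltge [19, Theorem 1.1 and Section 2] give such graphs and a constant $c>0$ for which every formulation of size less than $2^{c\nu/\log\nu}$ has $\Omega(\nu/\log^2\nu)$ integer variables.

**Corollary 11.** *Restrict the processing times to be bounded by a suitable polynomial in $n$.*

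*(i) For infinitely many $n$, there is a vector $p$ such that the linear and semidefinite extension complexities of $\Pi(p)$ are $2^{\Omega(n)}$. For every $p$, both are $O(4^n)$.*

*(ii) For some $c'>0$ and infinitely many $n$, there is a vector $p$ such that every formulation of $\Pi(p)$ of size less than $2^{c'n/\log n}$ has $\Omega(n/\log^2n)$ integer variables.*

*(iii) Under the Exponential Time Hypothesis, the unrestrictive problem cannot be solved in time $2^{o(n)}$, even with integer penalties polynomial in $n$.*

*Proof.* For bounded-degree graphs, Theorem 10 gives $n=\Theta(\nu)$. The lower bounds in (i) and (ii) follow from the two results above.

For the upper bound, fix a nonempty early set $E$, with complement $T$. Consider the convex hull of the corresponding $d$-blocks plus the nonnegative orthant. By [18], it is described by nonnegativity and by Queyranne's inequalities on $(e_j+p_j)_{j\in E}$ and on $(t_j)_{j\in T}$, one for each subset of $E$ or $T$. This makes $O(2^n)$ inequalities. These polyhedra have the same recession cone, and $\Pi(p)$ is the convex hull of their union. Balas' disjunctive formulation [2] therefore has size $O(4^n)$.

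Under the hypothesis of (iii), the stable set problem cannot be solved in time $2^{o(\nu+m)}$ [11]. We apply Lemma 2 and Theorem 8(ii) to the layout of Theorem 10. ∎

The lower bounds in (i) and (ii) also hold for formulations that know the two ratio orders in advance. Indeed, take the penalties used in the proof of Theorem 8(i). Let $P'\subseteq\Pi(p)$ be any polyhedron that contains one V-shaped $d$-block for each nonempty early set. The optimal face of $P'$ is contained in that of $\Pi(p)$, and it contains a schedule for each stable set of $H$. So it still maps onto $\operatorname{STAB}(H)$. The compact formulation (F2) of [4], with its linear expressions for earliness and tardiness, is a formulation of such a $P'$. Its number of integer variables is therefore optimal up to a factor $O(\log^2n)$ in the worst case.

## 7 Conclusion

Theorems 5 and 9 classify the common due date problem for every fixed set of allowed positive integer processing times. It is polynomial if the set has at most two elements, and strongly NP-hard otherwise. Unless P = NP, a description of $\Pi(p)$ that can be separated in polynomial time, like Queyranne's for completion times, exists exactly in the first case. With polynomially bounded processing times, no compact formulation of these polyhedra can use substantially fewer integer variables than those of [4].

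For two processing times, Corollary 6 relies on the ellipsoid method. It gives neither an explicit list of facets nor a polynomial size extended formulation of $\Pi(p)$, and we do not know whether the latter exists. The case of two processing times on parallel machines is also left open, since the even cycle used in Theorem 5 comes from having only two sides.
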